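# Greedy column generation for integer covering: the harmonic ratio with an asymptotically optimal number of oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We consider integer covering problems with $m$ rows and no upper bounds on the variables. The columns are available only through an oracle: given a residual demand vector, it returns a column whose cost per unit covered is within a factor $\alpha$ of the best. Let $d$ be the largest column sum and $H(d)$ the $d$-th harmonic number. Crama and van de Klundert obtained the ratio $\alpha H(d)$ with a number of calls that no function of $m$ bounds, and the ratio $2\alpha H(d)$ with $m$ calls. We obtain the ratio $\alpha H(d)$ with $(1+o(1))\,m\log_2 m$ calls, whatever the size of the data. No algorithm that builds its solution from the answers of this oracle can improve the ratio as a function of $d$, or reach it with a smaller leading constant. More generally, the ratio $(1+\varepsilon)\alpha H(d)$ takes $m(\lambda\pm O(\log\lambda))$ calls, where $\lambda=\log_2\min\{m,1/\varepsilon\}\ge2$. We also prove the conjecture of Crama and van de Klundert on the exact ratio of their $m$-call algorithm.*

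Keywords: integer programming; covering problems; greedy heuristics; column generation; oracle complexity.

## 1. INTRODUCTION

This paper deals with the covering problem

$$\begin{array}{ll}\text{minimize}& cx\\ \text{s.t.}& Ax\ge b\\ & x\in\mathbf Z_+^n\end{array}\qquad (P)$$

where $A\in\mathbf Z_+^{m\times n}$ has no zero row, the $b_i$ are positive integers and the $c_j$ are positive reals. As usual we suppose that $a_{ij}\le b_i$, since truncating larger entries does not change the integer solutions. We write $d=A_{\max}=\max_j\sum_i a_{ij}$ and $H(d)=\sum_{i=1}^d1/i$. We denote by $x^*$ an optimal solution of $(P)$, and by $z^*\le cx^*$ the value of its linear relaxation.

In models such as the cutting stock formulation of Gilmore and Gomory [10], the columns are too numerous to list and must be produced by a subroutine. A greedy heuristic needs the following one. A *query* is a nonzero integer vector $q$ with $0\le q\le b$, to be read as a residual demand. Put

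$$w_j(q)=\sum_{i=1}^m\min(a_{ij},q_i),$$

and call $c_j/w_j(q)$ the *price* of column $j$; it is infinite if $w_j(q)=0$. For $\alpha\ge1$, an *$\alpha$-oracle* answers every query with the entries and the cost of a column $k$ such that

$$c_k/w_k(q)\le\alpha\min_j c_j/w_j(q).\tag{1}$$

A *column generation algorithm* receives $b$, calls the oracle, and returns a feasible solution that uses only generated columns. Each call may involve a hard subproblem, so both the worst-case ratio and the number of calls matter.

For an explicit matrix, the greedy heuristic has ratio $H(d)$ (Chvátal [4] for set covering, Dobson [7] in general). Simon [15] considered approximate subproblems for set covering. Crama and van de Klundert [5] treated $(P)$, and their main theorem states that the algorithm αGreedy has ratio $\alpha H(d)$. They bounded its number of calls by $O(n+m)$. An easy halving argument also gives $O(m\log(d+1))$, but there is no bound in terms of $m$ alone. Indeed, take one row of demand $2^K-1$ and columns of size and cost $1,2,\dots,2^{K-1}$; then αGreedy may make $K$ calls. The second algorithm of [5], HyperαGreedy, makes at most $m$ calls and has ratio below $2\alpha H(d)$. It is conjectured in [5] that its exact ratio is $2\alpha H(d)\,d/(d+1)$.

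Later work has mostly concerned the rounding of linear relaxations; see Kolliopoulos and Young [12], Chen, Harris and Srinivasan [3], and Chekuri and Quanrud [2]. The last paper reaches the ratio $\ln\Delta+\ln\ln\Delta+O(1)$, where $\Delta$ is the largest number of nonzero entries in a column. To use these results on an implicit matrix one must first solve the relaxation. Sharma [14] does so with an approximate oracle, but that oracle must accept arbitrary row weights, which (1) does not. Lower bounds on the number of calls are known for fractional problems and other oracles (Klein and Young [11], Diakonikolas and Kornowski [6]). For the oracle (1), we know of no improvement on the guarantees of [5], and of no earlier superlinear lower bound.

In Section 2 we remove the factor 2 while keeping the number of calls independent of the data. For each integer $L\ge1$, our algorithm makes at most $Lm$ calls and has ratio at most $\alpha H(d)/(1-2^{-L})$. When $L$ reaches $\log_2m+2\log_2\log_2m+O(1)$, the loss disappears altogether and the ratio is $\alpha H(d)$ (Theorem 1).

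In Section 3 we prove a lower bound for all column generation algorithms (Theorem 2). It matches Theorem 1 asymptotically, leading constant included (Corollary 1). In Section 4 we prove the conjecture of [5] (Theorem 3). In Section 5 we show that, if the oracle does accept row weights, the same method has ratio $\alpha(\ln\Delta+\ln\ln\Delta+5)$ for $\Delta\ge3$, with $O(m\log\log\Delta)$ calls and no linear programming (Theorem 4). All these gains concern implicit matrices; we do not claim a better ratio for explicit ones.

## 2. PADDED αGREEDY ALGORITHMS AND THEIR WORST-CASE RATIO

We begin with the algorithm and its guarantee. The proof is then divided into three lemmas and a final computation.

The algorithm αGreedy can be slow because a residual demand may be halved many times before it vanishes. Our remedy is to add a small fictitious demand $e_i$ to row $i$, and to drop the row once its true demand is met. Raising a target slightly and discarding satisfied rows are familiar devices in covering algorithms; compare the scaling steps in [12, 13] and the treatment of covered rows by Young [16].

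Padding by itself costs a factor $1+\varepsilon$. To avoid this loss, we pad only after a large entry has been seen. A large entry shows that $d$ is large, and then a run with few iterations stays far enough below the harmonic bound to pay for the padding.

Fix an integer $L\ge1$ and let $M=2^L-1$.

ALGORITHM 1: Padded αGreedy

```
x := 0;  r := b;  e := 0;  padded := false
while r ≠ 0 do
begin
    for all i:  q_i := min(b_i, r_i + e_i) if r_i > 0,  q_i := 0 otherwise
    k := the answer of the oracle to the query q
    g_i := min(a_ik, q_i) for all i
    if not padded and g_i > M for some i then
    begin
        e_i := ⌊r_i / M⌋ for all i
        padded := true
    end
    h := min { ⌊(r_i + e_i) / g_i⌋ : g_i > 0 }
    x_k := x_k + h
    r_i := max(0, r_i − h g_i) for all i
end.
```

Since $g_i\le r_i+e_i$, we always have $h\ge1$. Since $g_i\le a_{ik}$, the inequality $Ax+r\ge b$ is preserved, so the output is feasible. An iteration consists of one call and $O(m)$ arithmetic operations, integer divisions included.

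THEOREM 1: *With any $\alpha$-oracle, Padded αGreedy makes at most $Lm$ calls, and its output $x'$ satisfies*

$$cx'\le\frac{\alpha H(d)}{1-2^{-L}}\,z^*.\tag{2}$$

*If $2^L>d$, or if*

$$2^L\ge Lm\,\bigl(21+\ln(Lm)\bigr),\tag{3}$$

*then*

$$cx'\le\alpha H(d)\,z^*.\tag{4}$$

For $m\ge2$, condition (3) holds for some $L=\log_2m+2\log_2\log_2m+O(1)$, which depends on $m$ only. At the other end of the range, (2) shows that $2m$ calls already reduce the factor 2 of [5] to $4/3$.

*Proof of Theorem 1:* Call row $i$ *open* if $r_i>0$. Say that it *blocks* an iteration if it attains the minimum that defines $h$. Every iteration is blocked by some open row, so the bound on the number of calls follows from the first lemma.

LEMMA 1: *No row blocks more than $L$ iterations.*

*Proof:* Suppose that row $i$ blocks. Let $\rho=r_i+e_i$ at the moment when $h$ is computed, and let $\rho'=\rho-hg_i$. Then $0\le\rho'\le g_i-1$, so $\rho\ge g_i+\rho'\ge2\rho'+1$. Thus

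$$\rho'+1\le(\rho+1)/2.\tag{5}$$

If the row remains open, $\rho'$ is the new value of $r_i+e_i$. Apart from the padding step, $r_i+e_i$ never increases.

Suppose that the first iteration blocked by row $i$ ends without padding having occurred. Then $g_i\le M$, so afterwards $r_i\le M-1$, and $e_i$ stays zero for the rest of the run. At this point $r_i+1<2^L$. By (5), the row is closed after at most $L-1$ further blockings.

Otherwise, all blockings by row $i$ come after the padding step. Immediately after that step $r_i<M(e_i+1)$, and hence $r_i+e_i+1<2^L(e_i+1)$. If the row were still open after $L$ blockings, (5) would give $r_i+e_i+1<e_i+1$, which is absurd. ■

We turn to the cost. Define

$$S(N,d)=\sup\Big\{\sum_{s=1}^N\frac{u_s-u_{s+1}}{\lceil u_s\rceil}\ :\ d\ge u_1\ge\dots\ge u_{N+1}\ge0\Big\},$$

where the $u_s$ are real and terms with $u_s=0$ are omitted. Clearly $S(N,d)$ is nondecreasing in $N$.

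The next lemma is a version of Dobson's charging argument [7], in which column $j$ bears the fraction $a_{ij}/b_i$ of the cost of row $i$. Our version allows queries that differ from the residual demands, and it keeps track of their number.

LEMMA 2: *Let $q^1,\dots,q^N$ be queries, and let $p_s$ be the price of the answer to $q^s$. Let $b\ge v^1\ge\dots\ge v^{N+1}\ge0$ be real vectors with $v^s\le q^s$ for $s\le N$. Then*

$$\sum_{s=1}^Np_s\sum_{i=1}^m(v_i^s-v_i^{s+1})\le\alpha\,S(N,d)\,z^*.$$

*Proof:* Let $y$ be an optimal solution of the linear relaxation, and put $u_j^s=\sum_ia_{ij}v_i^s/b_i$. Then $d\ge u_j^1\ge\dots\ge u_j^{N+1}\ge0$. Since $\sum_ja_{ij}y_j/b_i\ge1$ for every $i$,

$$\sum_i(v_i^s-v_i^{s+1})\le\sum_jy_j\,(u_j^s-u_j^{s+1}).\tag{6}$$

From $a_{ij}\le b_i$ and $v_i^s\le q_i^s\le b_i$ we get $a_{ij}v_i^s/b_i\le\min(a_{ij},q_i^s)$. As $w_j(q^s)$ is an integer, this gives $\lceil u_j^s\rceil\le w_j(q^s)$. By (1), therefore, $p_s\le\alpha c_j/\lceil u_j^s\rceil$ whenever $u_j^s>0$. Multiply (6) by $p_s$ and sum over $s$. Column $j$ contributes at most $\alpha c_jy_jS(N,d)$. ■

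LEMMA 3: *We always have $S(N,d)\le H(d)$. If $N\ge3$ and $d\ge R\ge N(21+\ln N)$, then*

$$S(N,d)\le(1-1/R)\,H(d).$$

*Proof:* The $s$-th term in the definition of $S$ is at most $\int_{u_{s+1}}^{u_s}dt/\lceil t\rceil$, and $\int_0^ddt/\lceil t\rceil=H(d)$. This proves the first claim.

For the second, let $\xi=\ln(d/N)\ge\ln21>3$. Put $\underline u_s=\min(u_s,N)$ and $\bar u_s=\max(u_s,N)$, so that

$$u_s-u_{s+1}=(\underline u_s-\underline u_{s+1})+(\bar u_s-\bar u_{s+1}).$$

By the same integral, the differences $\underline u_s-\underline u_{s+1}$ contribute at most $H(N)$ to the sum. If $\bar u_s>\bar u_{s+1}$, then $\bar u_s=u_s\le\lceil u_s\rceil$. So, by the inequality of arithmetic and geometric means, the other differences contribute at most

$$\sum_{s=1}^N\Big(1-\frac{\bar u_{s+1}}{\bar u_s}\Big)\le N\bigl(1-\exp(-\xi/N)\bigr)\le\xi-\frac{\xi^2}{2N+\xi}\le\xi-\frac{\xi}{N}.$$

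Here we used $1-\exp(-t)\le2t/(2+t)$ for $t\ge0$, and then $\xi/(2N+\xi)\ge3/(2N+3)\ge1/N$. On the other hand,

$$H(d)\ge H(N)+\ln\frac{d+1}{N+1}\ge H(N)+\xi-\frac1N .$$

Hence $H(d)-S(N,d)\ge(\xi-1)/N$. Finally, since $\xi\ge3$,

$$H(d)\le1+\xi+\ln N\le(\xi-1)(2+\ln N)\le R\,(\xi-1)/N.$$

Thus $H(d)-S(N,d)\ge H(d)/R$. ■

We can now finish the proof. Let $r^s$ be the residual demand at the start of iteration $s$, and let $q^s,g^s,h_s,p_s$ refer to that iteration. Its cost is $p_s\sum_ih_sg_i^s$.

Suppose that padding never occurs, as is the case when $2^L>d$. Then $q^s=r^s$ and $h_sg^s=r^s-r^{s+1}$. Lemma 2 with $v^s=r^s$, together with Lemma 3, gives (4) and hence (2).

Suppose now that padding occurs in iteration $s_0$, so that $d\ge M+1=2^L$. Let $e$ be the vector defined in that iteration, and put $\mu=M/(M+1)=1-2^{-L}$. For every $s$, including $s\le s_0$, define

$$v_i^s=\begin{cases}\mu\,(r_i^s+e_i)&\text{if }r_i^s>0,\\0&\text{otherwise.}\end{cases}\tag{7}$$

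These vectors are nonincreasing in $s$. For $s\le s_0$ we have $e_i\le r_i^{s_0}/M\le r_i^s/M$, so $v^s\le r^s=q^s$. In particular $v^s\le v^1\le b$ for all $s$. The definition of the queries then gives $v^s\le q^s$ for $s>s_0$ as well.

Moreover,

$$\mu\,h_sg_i^s\le v_i^s-v_i^{s+1}.\tag{8}$$

Indeed, equality holds if row $i$ stays open or was already closed. If the row closes in iteration $s$, then (8) follows from $h_sg_i^s\le r_i^s+e_i$. By (8) and Lemmas 1 and 2,

$$cx'\le\alpha\,S(Lm,d)\,z^*/\mu.$$

The first claim of Lemma 3 gives (2). If (3) holds, then $L\ge5$, and the second claim applies with $N=Lm$ and $R=2^L\le d$. It yields $S(Lm,d)\le\mu H(d)$, which proves (4). ■

No number of calls gives a ratio below $\alpha H(d)$. To see this, take the instance adapted in [5] from Chvátal [4]. It has $d$ rows of demand 1, a unit column of cost $\alpha/(d-i+1)$ for each row $i$, and an all-ones column of cost 1. If $i$ is the first row with $q_i=1$, then the $i$-th unit column satisfies (1). An oracle that always answers in this way forces every column generation algorithm to pay $\alpha H(d)$.

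## 3. COLUMN GENERATION ALGORITHMS AND THEIR NUMBER OF CALLS

We now show that the number of calls in Theorem 1 is asymptotically necessary. The instance and the oracle are fixed in advance. The bound therefore applies to every run of every column generation algorithm, even a randomized one with unlimited computing time.

THEOREM 2: *Let $\alpha\ge1$, $\varepsilon\ge0$, and let $K\ge60$ be an integer with*

$$\min\{m,1/\varepsilon\}\ge K^6\,2^{K+15},$$

*where $1/0=\infty$. There are an instance of $(P)$ with $m$ rows and $d\le2^{15}K^54^K$, and an $\alpha$-oracle for it, with the following property. Every feasible solution $x'$ supported on at most $(K-2)m$ answers of the oracle satisfies*

$$cx'>(1+\varepsilon)\,\alpha H(d)\,cx^*.$$

Integer programs whose solutions need many distinct columns are known from Eisenbrand and Shmonin [8] and Aliev et al. [1]. As in [1], we use many rows that each need several columns of their own. Here, in addition, overcovering is allowed, and the good solutions must be hidden from every query. We achieve this by taking costs as in Chvátal's example, along a carefully interleaved order of the columns.

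*Proof of Theorem 2:* Put

$$\tau=K^42^{K+12},\qquad\nu=4K\tau,\qquad F=\nu2^K,\qquad B=2^K-1,\qquad\theta=2K/\tau.$$

Then $2F=2^{15}K^54^K$. The hypotheses give

$$1+\ln(2F)\le2K,\qquad1/\nu\le\theta<1,\qquad\varepsilon\le\theta,\qquad m\ge K(4K+1)\tau.\tag{9}$$

We first build one *block*. The demand of each of its rows is divided into *pieces*, and all the pieces are arranged in one list.

There are $\nu$ *main rows*, each of demand $B$. Main row $i$ has the pieces $(i,t)$ of size $2^t$, for $t=0,\dots,K-1$. Piece $(i,t)$ receives the integer *date*

$$T(i,t)=i+\tau2^{-t}.$$

The list begins with these pieces in order of increasing date. Pieces with the same date have distinct sizes, and are ordered by increasing size.

The list ends with the pieces of the *filler rows*. Let $F_1=F$. As long as $F_l>0$, create a row of demand $\lceil\theta F_l\rceil$, consisting of a single piece, and put $F_{l+1}=F_l-\lceil\theta F_l\rceil$. The total demand of these rows is $F$. Since $F_{l+1}\le(1-\theta)F_l$, their number is at most $1+(\ln F)/\theta\le2K/\theta=\tau$.

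For a piece $\sigma$, let $s(\sigma)$ be its size. Let $W(\sigma)$ be the total size of $\sigma$ and all later pieces, and put $\pi(\sigma)=\alpha/W(\sigma)$. The block has three kinds of columns:

- for each main piece $\sigma$, a column with the single nonzero entry $s(\sigma)$ in the row of $\sigma$, of cost $s(\sigma)\pi(\sigma)$;
- for each filler piece $\sigma$, a column with the single nonzero entry 1 in the row of $\sigma$, of cost $\pi(\sigma)$;
- one *hidden* column, equal to the demand vector of the block, of cost 1.

The block has $m_0\le(4K+1)\tau$ rows, and its largest column sum is $d=\nu B+F\le2F$. Every main piece satisfies $F\le W(\sigma)\le2F$.

The full instance consists of $G=\lfloor m/m_0\rfloor$ disjoint blocks and $m-Gm_0$ further rows. Each further row has demand 1 and a unit column of its own, of cost $\theta/m$. Using the hidden columns, we see that

$$cx^*\le G(1+\theta).\tag{10}$$

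The oracle answers each query with a column of least price among those that are not hidden.

LEMMA 4: *This is an $\alpha$-oracle.*

*Proof:* It suffices to compare the answer with the hidden column of any block on which $q$ is nonzero. Call a piece of this block *usable* if the nonzero entry of its column is at most $q_i$, where $i$ is its row. Every row has a unit column, so there is a first usable piece $\sigma$. Its column has price $\pi(\sigma)$.

In every row $i$ of the block, the usable pieces have total size at least $q_i$. This is clear for filler rows and when $q_i=0$. In a main row with $2^t\le q_i<2^{t+1}$, the pieces $(i,0),\dots,(i,t)$ are usable, and their total size is $2^{t+1}-1$.

No usable piece precedes $\sigma$, so the sum of the $q_i$ over the block is at most $W(\sigma)$. The hidden column thus has price at least $1/W(\sigma)=\pi(\sigma)/\alpha$. ■

Define the *nominal cost* of a row of a block as the sum of $s(\sigma)\pi(\sigma)$ over its pieces.

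LEMMA 5: *The nominal costs of the rows of a block sum to at least $(1-\theta)\,\alpha H(d)$.*

*Proof:* Every piece satisfies $s-1\le\theta W$. For filler pieces this holds by definition, and for main pieces $s\le2^K=F/\nu\le\theta W$. Hence

$$H(W)-H(W-s)\le\frac{s}{W-s+1}\le\frac{s}{(1-\theta)W}.$$

The left-hand sides sum to $H(d)$. ■

Call main row $i$ *regular* if $i\le\nu-\tau$, and let $\gamma=\alpha/(32KF)$.

LEMMA 6: *Covering a row of a block without the hidden column costs at least its nominal cost. If the row is regular and one of its $K$ columns is not used, the cost exceeds the nominal cost by at least $\gamma$.*

*Proof:* The statement is obvious for filler rows. Fix a main row $i$ and write $\pi_t=\pi(i,t)$. The dates decrease with $t$, so $\pi_0>\dots>\pi_{K-1}$.

Consider first a cover of total size at least $B+1$. The pieces from $(i,K-1)$ to $(i,t)$ in the list have dates in $[i+1,\,i+\tau2^{-t}]$, and the pieces of any one date have total size less than $2^K$. Therefore $W(i,K-1)-W(i,t)\le\tau2^{K-t}$, and

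$$2^t(\pi_t-\pi_{K-1})\le\frac{\alpha\tau2^K}{F^2}=\frac{\alpha}{4KF}.$$

Summing over $t$, the nominal cost is at most $B\pi_{K-1}+\alpha/(4F)$. The cover costs at least $(B+1)\pi_{K-1}\ge B\pi_{K-1}+\alpha/(2F)$. The excess is at least $\alpha/(4F)\ge\gamma$.

Consider next a cover of total size exactly $B$. If it repeats no column, it is the binary expansion of $B$; it then uses all $K$ columns and has the nominal cost. Otherwise it contains two columns of size $2^{t-1}$ for some $t$ with $1\le t\le K-1$. Replacing them by one column of size $2^t$ saves $2^t(\pi_{t-1}-\pi_t)>0$, and repeated replacements lead to the binary expansion. It remains to show that each saving is at least $\gamma$ when row $i$ is regular.

There are $\tau2^{-t}$ integers $T$ with $T(i,t)\le T<T(i,t-1)$. For each of them, $i'=T-\tau2^{1-K}$ lies between $i$ and $i+\tau\le\nu$. So the piece $(i',K-1)$ exists and has date $T$. It precedes $(i,t-1)$. Being the last piece of its date, it does not precede $(i,t)$. Hence $W(i,t)-W(i,t-1)\ge\tau2^{K-1-t}$, and

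$$2^t(\pi_{t-1}-\pi_t)\ge\frac{\alpha\tau2^{K-1}}{4F^2}=\gamma.\qquad■$$

Now let $x'$ be as in the theorem. It uses no hidden column, and there are at most $m(1-2/K)$ main rows for which it uses all $K$ columns. By (9), $Gm_0\ge m-m_0\ge m(1-1/K)$. Also

$$\frac{\nu-2\tau}{m_0}\ge\frac{4K-2}{4K+1}\ge1-\frac1K .$$

Consequently $G(\nu-2\tau)\ge m(1-2/K)$. There are $G(\nu-\tau)$ regular rows, so at least $G\tau$ of them have an unused column.

Since $H(d)\le2K$ by (9), we have

$$\tau\gamma=\frac{\alpha}{128K^22^K}=16K\theta\alpha\ge8\theta\,\alpha H(d).$$

Each column used by $x'$ meets only one row, so the costs of the rows add up. Lemmas 5 and 6 and inequality (10) give

$$cx'\ge G(1+7\theta)\,\alpha H(d)>G(1+\theta)^2\alpha H(d)\ge(1+\varepsilon)\,\alpha H(d)\,cx^*.\qquad■$$

Let $Q_\alpha(m,\varepsilon)$ be the least worst-case number of calls of a column generation algorithm that guarantees $cx'\le(1+\varepsilon)\alpha H(A_{\max})\,cx^*$ for every instance with $m$ rows and every $\alpha$-oracle.

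COROLLARY 1: *Let $\alpha\ge1$, $\varepsilon\ge0$ and $\lambda=\log_2\min\{m,1/\varepsilon\}\ge2$. Then, with absolute implied constants,*

$$m\,\bigl(\lambda-6\log_2\lambda-O(1)\bigr)\le Q_\alpha(m,\varepsilon)\le m\,\bigl(\lambda+2\log_2\lambda+O(1)\bigr).$$

*In particular, $Q_\alpha(m,0)=(1+o(1))\,m\log_2m$.*

*Proof:* For the upper bound, use (2) with $L=\lceil\log_2(1+1/\varepsilon)\rceil$ if $1/\varepsilon\le m$. Otherwise use (4) with the least $L$ that satisfies (3).

For the lower bound, let $K=\lfloor\lambda-6\log_2\lambda-15\rfloor$. If $K\ge60$, Theorem 2 applies. If $K<60$, the bound is trivial for a suitable constant. ■

## 4. HYPERαGREEDY AND ITS EXACT WORST-CASE RATIO

Lemma 2 also settles the question left open in [5]. In our notation, an iteration of HyperαGreedy submits the query $q=r$, receives a column $k$, and puts $g_i=\min(a_{ik},r_i)$. It then increases $x_k$ by

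$$h=\min\{\lceil r_i/g_i\rceil: g_i>0\}$$

and replaces $r_i$ by $\max(0,r_i-hg_i)$. Every iteration closes a row.

THEOREM 3: *The output $x'$ of HyperαGreedy satisfies*

$$cx'\le\frac{2d}{d+1}\,\alpha H(d)\,z^*,$$

*and this ratio is attained against $cx^*$ for all $\alpha\ge1$ and $d\ge1$.*

*Proof:* Consider an iteration that changes $r$ into $r'$. We claim that, for every $i$,

$$hg_i\le\frac{2d}{d+1}\,(r_i-r_i').$$

If $hg_i\le r_i$, then $r_i-r_i'=hg_i$ and the claim is clear. Otherwise $r_i'=0$ and $r_i<hg_i\le\lceil r_i/g_i\rceil g_i$. So $g_i$ does not divide $r_i$, and $g_i\le r_i$ forces $r_i\ge g_i+1$. Hence

$$\frac{hg_i}{r_i}\le1+\frac{g_i-1}{r_i}\le\frac{2g_i}{g_i+1}\le\frac{2d}{d+1}.$$

Iteration $s$ costs $p_s\sum_ih_sg_i^s$. The bound now follows from Lemma 2, with $v^s=q^s=r^s$, and Lemma 3.

Tightness comes from the instance proposed in [5], with $\alpha$ placed in the numerators of the costs. There are $d$ rows of demand $d+1$ and an all-ones column of cost 1. For each row $i$ there is also a column with the single nonzero entry $d$ in that row, of cost $\alpha d/(d-i+1)$. In iteration $i$ the algorithm may take two copies of this column. It then pays $2\alpha dH(d)$ in total, whereas $cx^*\le d+1$. ■

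## 5. APPLICATIONS

We end with two uses of Padded αGreedy.

The first is the cutting stock problem with a cost for each raw. For this problem, [5] obtains a ratio arbitrarily close to $2H(A_{\max})$ with $m$ calls. For a given raw, $w_j(q)$ is maximized by cutting the shortest finals first, taking at most $q_i$ of type $i$. We may therefore take $\alpha=1$. Theorem 1 gives the ratio $H(A_{\max})$ with $O(m\log m)$ calls, whatever the lengths and the demands. This only illustrates the general method; it is not meant to compete with algorithms designed for cutting stock.

The second concerns subproblems that remain tractable when the rows carry weights, as knapsack problems do. A *weighted $\alpha$-oracle* receives a query $q$ and positive weights $\omega_i$. It satisfies (1) with $w_j(q)$ replaced by $\sum_i\omega_i\min(a_{ij},q_i)$. The lower bounds of Sections 2 and 3 do not apply to this stronger oracle, and the ratio can be freed from the size of the entries. The proof integrates between two extreme prices, in the manner of Fisher and Wolsey [9].

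THEOREM 4: *Suppose that a weighted $\alpha$-oracle is available, and that every column has at most $\Delta$ nonzero entries, where $\Delta\ge3$ is given. Then $m(\log_2\ln\Delta+O(1))$ calls suffice to find a feasible $x'$ with*

$$cx'\le\alpha\,(\ln\Delta+\ln\ln\Delta+5)\,z^*.$$

*Proof:* Take the least $L$ with $M=2^L-1\ge\ln\Delta$. Then $M\le3\ln\Delta$.

For each row $i$, submit the query that equals $b_i$ in row $i$ and zero elsewhere. Let $k(i)$ be the answer, and put $\omega_i=c_{k(i)}/a_{i,k(i)}$. Then $\omega_ia_{ij}\le\alpha c_j$ for all $i$ and $j$.

Run Algorithm 1 with these fixed weights, but pad before the first iteration, so that $e_i=\lfloor b_i/M\rfloor$. An open row then has $q_i\ge b_i/M$, and so column $k(i)$ has weighted price at most $M$. Whenever the answer of the oracle has price above $M$, use $k(i)$ for some open row $i$ instead. The second case in the proof of Lemma 1 still applies, so there are at most $(L+1)m$ calls in all.

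Define $v^s$ by (7). As before, $v^s\le q^s\le b$ and (8) holds. Put $u_j^s=\sum_i\omega_ia_{ij}v_i^s/b_i$. Then $u_j^s\le\alpha\Delta c_j$, and the price $p_s$ of the column used is at most $\min(M,\alpha c_j/u_j^s)$. The computation of Lemma 2, with row $i$ weighted by $\omega_i$, gives

$$\mu\,cx'\le\sum_jy_j\int_0^{\alpha\Delta c_j}\min\Big(M,\frac{\alpha c_j}{t}\Big)\,dt=\alpha\,\bigl(1+\ln(M\Delta)\bigr)\,z^*.$$

Finally $1/\mu=1+1/M$, and

$$(1+1/M)(1+\ln M+\ln\Delta)\le\ln\Delta+\ln M+3\le\ln\Delta+\ln\ln\Delta+5.\qquad■$$

For $\alpha=1$ this equals, up to the additive constant, the ratio in terms of $\Delta$ that Chekuri and Quanrud [2] obtain by solving and rounding a linear relaxation.
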